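\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theo}{Theorem}
\newtheorem{lemm}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{asmp}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cP}{\mathcal P}
\newcommand{\bc}{\bar c}

\title{Limits of Gaussian Width based Guarantees:\\ A Threshold for Sample Reuse at Gradient Domination Exponent $3/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Banerjee, Li and Zhou bound the excess risk of gradient dominated problems by the Loss Gradient Gaussian Width (LGGW), and claim that gradient descent can reuse $n$ samples for $T$ steps at a cost logarithmic in $T$. We determine how long reuse is in fact safe, for losses with Lipschitz values, gradients and Hessians whose population risk is gradient dominated with exponent $\alpha\in[1,2]$. The answer changes abruptly at $\alpha=3/2$. First, for $\alpha<3/2$, empirical gradients stay accurate for $\Theta((\log n)^{(6-3\alpha)/(6-4\alpha)})$ steps in the worst case, after which they can be wrong by a constant. Second, for $\alpha>3/2$ and LGGW $w$, they stay accurate for $\sqrt{n/\log w}$ steps, up to powers of $\log n$, in any dimension. Until then the error depends on $w$ only through $\sqrt{\log w}$; afterwards it can reach the uniform bound $w/\sqrt n$. Third, the same threshold governs generalization. Gradient descent attains the excess risk bound $(w/\sqrt n)^\alpha$ when $\alpha\le3/2$. When $\alpha>3/2$ the bound improves to $w^2/n$, which is also attained.
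\end{abstract}

\section{Introduction}

A population risk is gradient dominated with exponent $\alpha$ if its excess is at most $\bc$ times the $\alpha$-th power of its gradient norm. For such risks, uniform convergence of gradients \cite{MBM,FSS} yields generalization. Banerjee, Li and Zhou \cite{BLZ} control this convergence by the Gaussian width $w$ of the loss gradients (LGGW), and obtain excess risk $(w/\sqrt n)^\alpha$ at empirical stationary points. Their experiments favor $\alpha=1$ over the Polyak--\L ojasiewicz (PL) case $\alpha=2$. They also state that along $T$ steps of gradient descent from a fixed point of $\R^p$, empirical and population gradients differ by $O((\log p+\sqrt{\log T})/\sqrt n)$, although every step uses the same samples.

We ask how far these two guarantees can be taken. The second is false as stated, even for smooth losses with a PL risk. It does hold up to a finite horizon, which is set by the exponent $\alpha$ of the first. Call the horizon the number of steps for which the gradient error is guaranteed, with probability $1/2$, to stay below $n^{-1/5}$. For losses with Lipschitz values, gradients and Hessians, and $\sqrt n\le w\le\exp(\sqrt n/2)$, our upper and lower bounds give the following horizons.
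\begin{center}
\begin{tabular}{ll}
\toprule
Exponent & Horizon (for large enough constant $\bc$)\\
\midrule
$1\le\alpha<3/2$ & $\Theta\big((\log n)^{(6-3\alpha)/(6-4\alpha)}\big)$\\
$\alpha=3/2$ & $n^{\Theta(\bc^{-4/3})}$\\
$3/2<\alpha\le2$ & $\sqrt{n/\log w}$, up to powers of $\log n$\\
\bottomrule
\end{tabular}
\end{center}

Earlier analyses do not detect this threshold. Uniform stability \cite{HRS} covers $O(\log n)$ steps of constant size on non-convex losses. Longer runs have been treated by assuming that the \emph{empirical} risk is PL \cite{CP,LY}, or is almost surely nearly convex along the trajectory \cite{RR}. We assume gradient domination only for the population risk. On the negative side, lower bounds on stability \cite{CP,Zhang} do not by themselves imply overfitting. Inaccurate gradients were exhibited in \cite{AKL,Livni}, but for non-smooth convex losses.

In Section~\ref{sec:gen}, we find the optimal exponent in the LGGW generalization bound for every $\alpha$. In Section~\ref{sec:safe}, we prove that reuse is safe up to the horizon, with a logarithmic dependence on the single-sample LGGW and none on the dimension. In Section~\ref{sec:lower}, we construct losses on which gradient descent overfits after the horizon. We also show that no finite amount of extra smoothness rescues $\alpha=1$: the horizon becomes $\Theta(\log^2n)$ and stays there.

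Notation: $c,C$ are positive constants that can change from line to line. They may depend on $\alpha$ and $\bc$ unless called absolute, and $n$ is assumed larger than such a constant. The norm $\|\cdot\|$ is the Euclidean or operator norm.

\section{Sharp Gaussian Width based Generalization Bounds}
\label{sec:gen}

Let $\ell:\R^p\times\mathcal Z\to\R_+$ be a loss and let $S=(z_1,\dots,z_n)\sim\mathcal D^n$. Write $L$ and $\hat L$ for the population and empirical risks, and put
\[
\cE(\theta)=L(\theta)-\inf L,\qquad \Delta(\theta)=\|\nabla\hat L(\theta)-\nabla L(\theta)\|.
\]
Gradient descent starts at a fixed $\theta_0$ and sets $\theta_{t+1}=\theta_t-\eta\nabla\hat L(\theta_t)$. We take $\eta=1/4$, the step size of \cite{BLZ} for a $1$-smooth risk.

\begin{defn}[\bf LGGW]
With independent $g_i\sim\mathcal N(0,I_p)$, let
\[
w_n=\sup_{z_1,\dots,z_n}\ \E\sup_{\theta\in\R^p}\frac1{\sqrt n}\sum_{i=1}^n\langle\nabla\ell(\theta;z_i),g_i\rangle .
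\]
We call $w_1$ the single-sample LGGW.
\end{defn}

\begin{asmp}[\bf Regularity]\label{a:reg}
For every $z$, the maps $\ell(\cdot;z)$, $\nabla\ell(\cdot;z)$ and $\nabla^2\ell(\cdot;z)$ are $1$-Lipschitz.
\end{asmp}

\begin{asmp}[\bf Gradient Domination]\label{a:gd}
We have $\cE(\theta_0)\le1$, and $\cE(\theta)\le\bc\,\|\nabla L(\theta)\|^\alpha$ whenever $\cE(\theta)\le1$. Here $\alpha\in[1,2]$ and $\bc\ge1$.
\end{asmp}

Let $\cP(\alpha,\bc)$ be the class of problems $(\ell,\mathcal D,\theta_0)$, in all dimensions, that satisfy both assumptions. Since gradients have norm at most one, $\cP(\alpha,\bc)$ shrinks as $\alpha$ grows, and $w_1\le\sqrt p$. Taking all $z_i$ equal shows that $w_1\le w_n$.

\begin{remark}
Gradient domination has to be restricted to a subset of $\R^p$; compare \cite{MKT}. If it held everywhere, $L$ would be bounded. It would then have nearly critical points with values near its supremum, and so be constant. \qed
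\end{remark}

For comparison, the chaining bound of \cite[Section 2]{BLZ} gives $\sup_\theta\Delta(\theta)\le C(1+w_n)/\sqrt n$ with probability $0.99$. On that event, every $\theta$ with $\cE(\theta)\le1$ satisfies
\begin{equation}\label{eq:blz}
\cE(\theta)\le C\|\nabla\hat L(\theta)\|^\alpha+C\Big(\frac{1+w_n}{\sqrt n}\Big)^\alpha .
\end{equation}
Our first result says exactly when the exponent can be improved.

\begin{theo}[\bf The Optimal Exponent]\label{t:exp}
(a) If $\alpha>3/2$, then $\cP(\alpha,\bc)\subset\cP(2,C)$. Hence \eqref{eq:blz} holds with exponent $2$.

(b) Let $\alpha\in[1,3/2]\cup\{2\}$ and $C\le w\le\sqrt n$. There is a problem in $\cP(\alpha,C)$ with $w_n\le w$ on which, with probability at least $0.9$,
\[
\nabla\hat L(\theta_t)\to0\qquad\text{and}\qquad\lim_{t\to\infty}\cE(\theta_t)\ge c\,(w/\sqrt n)^\alpha .
\]
\end{theo}

\begin{remark}
Part (a) holds because $\alpha>3/2$ forces a spectral gap in the Hessian at every minimizer. For PL functions such a gap is known \cite{RB}. The exponent $3/2$ also separates the convergence regimes of cubic regularization \cite{ZWL}. Part (a) is proved in Appendix~\ref{app:gen}. Part (b) uses the construction of Section~\ref{sec:lower}. \qed
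\end{remark}

\section{Gradient Descent with Safe Sample Reuse}
\label{sec:safe}

\subsection{Main Result: Accuracy up to the Horizon}

\begin{theo}[\bf Safe Reuse]\label{t:safe}
Consider a problem in $\cP(\alpha,\bc)$. Let $w\ge\max(w_1,1)$ and $\delta\in(0,1)$ satisfy $\log(w/\delta)\le\sqrt n$, and put
\[
\epsilon=\frac{\log n+\sqrt{\log(w/\delta)}}{\sqrt n}.
\]
Suppose that
\[
T\le\begin{cases}
c\,(\log n)^{(6-3\alpha)/(6-4\alpha)}&\text{if }\alpha<3/2,\\
n^{c_1\bc^{-4/3}}&\text{if }\alpha=3/2,\\
c/(\epsilon\log n)&\text{if }\alpha>3/2,
\end{cases}
\]
where $c_1>0$ is absolute. Then with probability at least $1-\delta$ we have $\Delta(\theta_t)\le C\epsilon$ for all $t\le T$. If $\alpha>3/2$, then on the same event $\cE(\theta_t)\le e^{-ct}+C\epsilon^2$ for all $t\le T$.
\end{theo}

\begin{remark}
For $\alpha>3/2$, stopping anywhere between step $C\log n$ and step $c/(\epsilon\log n)$ gives excess risk $O((\log^2n+\log(w/\delta))/n)$. This is exponentially better in the width than \eqref{eq:blz}, and needs only the single-sample width. By Theorem~\ref{t:exp}(b), running to convergence can cost the full $w^2/n$. \qed
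\end{remark}

\subsection{Proof sketch of Main Result}

We first measure how much the population dynamics amplify errors. For $\xi=(\xi_0,\dots,\xi_{T-1})$, let $\Gamma(\xi)=(\vartheta_0,\dots,\vartheta_T)$ be given by
\[
\vartheta_0=\theta_0,\qquad\vartheta_{t+1}=\vartheta_t-\eta\big(\nabla L(\vartheta_t)+\xi_t\big).
\]
Sequences carry the norm $\|\xi\|_\infty=\max_t\|\xi_t\|$. Only negative curvature amplifies errors, and it is at most of order $\cE^{1/3}$. For $\alpha<2$, gradient domination makes $\cE$ decay like $t^{-\alpha/(2-\alpha)}$. So the negative curvature at step $t$ is at most of order $t^{-\nu}$, where
\[
\nu=\frac{\alpha}{3(2-\alpha)},\qquad 1-\nu=\frac{6-4\alpha}{6-3\alpha}.
\]
This sequence is summable exactly when $\alpha>3/2$. Put $\Lambda(T)=\sum_{t=0}^{T-1}(1+\bc^{-2/\alpha}t)^{-\nu}$.

\begin{lemm}\label{l:amp}
Let $r\le1/(4\bc)$. On $\{\|\xi\|_\infty\le r\}$, the map $\Gamma$ is $A$-Lipschitz with
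\[
A=\begin{cases}T\exp\big(C_2\Lambda(T)+CTr^{1/3}\big)&\text{if }\alpha\le3/2,\\ CT\exp(CTr)&\text{if }\alpha>3/2,\end{cases}
\]
where $C_2$ is absolute. In the second case, $\cE(\vartheta_t)\le e^{-ct}+Cr^2$.
\end{lemm}

We then transfer this bound to the empirical dynamics.

\begin{lemm}\label{l:transfer}
Let Assumption~\ref{a:reg} hold, and let $w,\delta,\epsilon$ be as in Theorem~\ref{t:safe}. There is $r\in[\epsilon,C\epsilon]$ with the following property. If $T\le n$ and $\Gamma$ is $A$-Lipschitz on $\{\|\xi\|_\infty\le2r\}$ with $1\le A\le1/(4r\log n)$, then $\max_{t\le T}\Delta(\theta_t)\le2r$ with probability at least $1-\delta$.
\end{lemm}

The difficulty is a circularity. The iterates are stable if the empirical Hessians along them are accurate, and those Hessians are accurate if the iterates are stable. Each pass around this circle multiplies the failure probability by a power of $n$, so induction on $t$ is too costly. We instead apply Picard iteration to the whole trajectory, which needs only $\log n$ passes. The width replaces the dimension because it bounds a Schatten norm of every Hessian. Appendix~\ref{app:safe} has the proofs.

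\section{Lower Bounds for Sample Reuse}
\label{sec:lower}

\subsection{Main Result: Overfitting after the Horizon}

\begin{theo}[\bf At and Below the Threshold]\label{t:ridge}
There are absolute constants $C_0,C_1$ for which the following holds. Let $\alpha\le3/2$, $\bc\ge C_0$ and $C\le w\le\sqrt n$. Put
\[
T=C(\log n)^{(6-3\alpha)/(6-4\alpha)}\ \text{ if }\alpha<3/2,\qquad T=n^{C_1\bc^{-4/3}}\ \text{ if }\alpha=3/2.
\]
There is a problem in $\cP(\alpha,\bc)$ with $w_n\le w$ and $p\le w^2$ on which, with probability at least $0.9$,
\[
\Delta(\theta_t)\ge\frac{c\,w}{T^3\sqrt n}\qquad\text{for all }t\ge T.
\]
If $w=\sqrt n$, then on the same event $\Delta(\theta_t)$, $\|\nabla L(\theta_t)\|$ and $\cE(\theta_t)$ are at least $c$ for all $t\ge T$.
\end{theo}

\begin{theo}[\bf Above the Threshold]\label{t:saddle}
Let $C\le w\le e^{\sqrt n}$. Put $T=C\sqrt n\log n$ if $w<n$, and $T=C\sqrt{n/\log w}\,\log n$ otherwise. There is a problem in $\cP(2,C)$ with $w_n\le w$ and $p\le w^2$ on which, with probability at least $0.9$,
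\[
\min\{\Delta(\theta_t),\|\nabla L(\theta_t)\|\}\ge c\min\{1,w/\sqrt n\}\qquad\text{for all }t\ge T.
\]
All constants are absolute.
\end{theo}

\begin{remark}
With $w=\sqrt n$, either theorem contradicts both theorems of \cite[Section 3]{BLZ}, on gradient accuracy and on population convergence. Indeed $p\le n$, the initial set $\{\theta_0\}$ has width zero, and the errors are constant. The proof given there applies a concentration inequality for a fixed parameter at $\theta_t$, which depends on the sample. The uniform bound \eqref{eq:blz} is not affected. \qed
\end{remark}

\begin{theo}[\bf More Derivatives]\label{t:smooth}
Let $\alpha=1$ and fix $k\ge4$. Consider losses whose derivatives of orders $0,\dots,k-1$ are $1$-Lipschitz. For these, Theorem~\ref{t:safe} holds for $T\le c\log^2n$. Conversely, with constants depending on $k$, there is such a problem in $\cP(1,C)$ with $w_n\le\sqrt n$ on which, with probability at least $0.9$,
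\[
\max_{t\le C\log^2n}\Delta(\theta_t)\ge c(\log n)^{-k/2}.
\]
\end{theo}

\subsection{The Construction}
\label{sec:con}

The first step of gradient descent records a sign pattern of the sample. The pattern selects a codeword, initially at amplitude $n^{-10}$, which is small enough to keep the selection smooth. Negative curvature amplifies the codeword until it switches on a term that is biased on this sample. Well separated codewords were used for overfitting by Feldman \cite{Feldman}, and storing the sample in the iterate by Schliserman, Sherman and Koren \cite{SSK}. What we need in addition is an amplifier that runs as fast as gradient domination permits.

\paragraph{Data and code.}
Fix integers $K,m\in[400,n]$ and put $\gamma=\sqrt{K/n}$. A sample is $z=(\zeta',\zeta'')\in\R^K\times\R^m$. Its two parts are independent, and each is uniform on the signed standard basis vectors.

The parameter is $\theta=(y,x,v,u)$, with $y\in\R^{K+m}$ and $v,u\in\R$. The vector $x$ has one block $x[b'']\in\R^{12K}$ for each $b''\in\{0,1\}^m$. Choose $2^K$ unit vectors in $\R^{12K}$ at mutual distances at least $1$; normalized random sign vectors work, by Hoeffding's inequality. For $b=(b',b'')\in\{0,1\}^{K}\times\{0,1\}^m$, let $\omega_b$ be the vector indexed by $b'$, placed in block $b''$.

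\paragraph{Selection and bias.}
Fix a smooth $\chi_1:\R\to[0,1]$ equal to $0$ on $(-\infty,1/3]$ and to $1$ on $[2/3,\infty)$. Put $\chi_0=1-\chi_1$ and $\psi_k(a)=\int_0^aks^{k-1}\chi_0(2s-1)\,ds$. Then $\psi_k$ is nondecreasing, is at most $1$, equals $a^k$ on $[0,2/3]$, and is constant on $[5/6,\infty)$. Define
\begin{gather*}
B(y)=\sum_{b\ne0}\omega_b\prod_{j=1}^{K+m}\chi_{b_j}(n^2y_j),\qquad \tilde x=x+n^{-10}B(y),\\
G(x;z)=\psi_3(\|x\|)\sum_b\langle b',\zeta'\rangle\,\chi_0\Big(4\Big\|\frac x{\|x\|}-\omega_b\Big\|^2\Big),\qquad G(0;z)=0.
\end{gather*}

\paragraph{Amplifiers.}
The \emph{saddle} has mean zero and gets its curvature from sampling noise:
\[
R(v,x;z)=-\frac{\psi_2(\|x\|)}{\|x\|^2}\sum_{b''}\langle b'',\zeta''\rangle\|x[b'']\|^2 .
\]
The \emph{ridge}, used for $\alpha\le3/2$, does not depend on $z$:
\[
R(v,x;z)=\log(1+P(v,x)),\qquad P(v,x)=\rho(v)^3\big(2-\psi_2(\|x\|/\rho(v))\big),
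\]
with $P=0$ where $\rho=0$. Here $\rho(v)=(1+\kappa v/\beta)_+^\beta$, where $\kappa\in(0,1]$ and $\beta=\alpha/(3\alpha-3)\ge1$. For $\alpha=1$ we take $\beta=\infty$ and $\rho(v)=e^{\kappa v}$. Along $x=0$, the ridge has height of order $\rho^3$, slope of order $\kappa\rho^{3/\alpha}$ and negative curvature of order $\rho$, as long as $\rho\le1$. It therefore saturates both inequalities behind Lemma~\ref{l:amp}.

\paragraph{The loss.}
Let $h=\log(1+H)$, with $H(u)=u^2$ unless stated otherwise. Set $\theta_0=0$ and
\begin{equation}\label{eq:loss}
\ell(\theta;z)=c_0\Big[6-\langle z,\sin y\rangle+R(v,\tilde x;z)-(2+\sin u)\,G(\tilde x;z)+h(u)\Big]\ge0,
\end{equation}
where $c_0$ is a small constant and the sine acts coordinatewise. Appendix~\ref{app:lower} analyzes this loss.

\section{Conclusions}

For losses with Lipschitz Hessians, gradient domination with exponent above $3/2$ is the PL condition, and it permits about $\sqrt{n/\log w}$ steps on the same sample. Below $3/2$ it permits only polylogarithmically many. The LGGW matters logarithmically before the horizon, and its uniform bounds are attained in the long run. A gap of powers of $\log n$ remains for $\alpha>3/2$, and the constant in the exponent is open for $\alpha=3/2$. Our lower bounds use designed losses and a specified initial point. They show what these assumptions can guarantee, and do not say that standard networks overfit this quickly.

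\appendix

\section{Generalization Bounds: Proofs for Section~\ref{sec:gen}}
\label{app:gen}

Let $\lambda(\theta)=\max\{0,-\lambda_{\min}(\nabla^2L(\theta))\}$. Both parts of the next lemma are classical; see \cite{NP} and \cite[Appendix A]{RB}.

\begin{lemm}\label{l:basic}
(a) $\lambda(\theta)^3\le\frac32\cE(\theta)$.
(b) If $\alpha>1$ and $\cE(\theta)\le1$, then some minimizer $\theta^*$ of $L$ satisfies $\|\theta-\theta^*\|\le C\cE(\theta)^{1-1/\alpha}$.
\end{lemm}

\begin{proof}
(a) Suppose $\lambda=\lambda(\theta)>0$. Move by $\pm2\lambda$ along a unit eigenvector for $-\lambda$ and average the two Taylor bounds. This gives $\inf L\le L(\theta)-2\lambda^3+\frac43\lambda^3$.

(b) Along gradient flow from $\theta$, as long as $\cE>0$,
\[
-\frac d{dt}\cE^{1-1/\alpha}=(1-1/\alpha)\,\cE^{-1/\alpha}\|\nabla L\|^2\ge c\|\dot\theta\|.
\]
So the flow has length at most $C\cE(\theta)^{1-1/\alpha}$. Its limit is a critical point with $\cE\le1$, hence a minimizer.
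\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:exp}(a)]
Let $\cE(\theta)\le1$, take $\theta^*$ from Lemma~\ref{l:basic}(b), and put $M=\nabla^2L(\theta^*)\succeq0$. Let $\mu\in(0,1]$ be an eigenvalue of $M$ with unit eigenvector $u$. At $\theta^*+\mu u$, Taylor's formula gives $\mu^3/3\le\cE\le2\mu^3/3$ and $\|\nabla L\|\le3\mu^2/2$. Assumption~\ref{a:gd} yields $\mu^3\le7\bc\mu^{2\alpha}$, and so
\[
\mu\ge\mu_0:=(7\bc)^{-1/(2\alpha-3)}.
\]
Put $d=\theta-\theta^*$. Then $\langle d,Md\rangle\le\|Md\|^2/\mu_0$ and $\|Md\|\le\|\nabla L(\theta)\|+\|d\|^2/2$. Since $\|d\|\le C$,
\[
\cE(\theta)\le\tfrac12\langle d,Md\rangle+\tfrac16\|d\|^3\le\frac{\|\nabla L(\theta)\|^2}{\mu_0}+C\|d\|^3\le\frac{\|\nabla L(\theta)\|^2}{\mu_0}+C\cE(\theta)^{3-3/\alpha}.
\]
As $3-3/\alpha>1$, the last term is at most $\cE(\theta)/2$ when $\cE(\theta)$ is below a constant $c$. When $c\le\cE(\theta)\le1$, Assumption~\ref{a:gd} bounds $\|\nabla L(\theta)\|$ below by a constant. In both cases $\cE(\theta)\le C\|\nabla L(\theta)\|^2$.
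\end{proof}

\section{Safe Sample Reuse: Proofs for Section~\ref{sec:safe}}
\label{app:safe}

\subsection{Amplification by the population dynamics}

\begin{proof}[Proof of Lemma~\ref{l:amp}]
Write $\cE_t=\cE(\vartheta_t)$. Smoothness gives
\[
\cE_{t+1}\le\cE_t-\tfrac18\|\nabla L(\vartheta_t)\|^2+\tfrac18r^2.
\]
If $\cE_t<2\bc r^\alpha$, then $\cE_{t+1}\le4\bc r^\alpha\le1$. If $2\bc r^\alpha\le\cE_t\le1$, then $\|\nabla L(\vartheta_t)\|^2\ge(\cE_t/\bc)^{2/\alpha}\ge2r^2$, so
\begin{equation}\label{eq:dec}
\cE_{t+1}\le\cE_t-\tfrac1{16}(\cE_t/\bc)^{2/\alpha}.
\end{equation}
Thus \eqref{eq:dec} holds until $\cE_t\le4\bc r^\alpha$, and that inequality then persists.

For $\alpha\le3/2$ we have $2/\alpha-1=1/(3\nu)\ge1/3$. By convexity, each step \eqref{eq:dec} increases $\cE_t^{-1/(3\nu)}$ by at least $\bc^{-2/\alpha}/48$. Hence
\begin{equation}\label{eq:rate}
\cE_t\le(1+\bc^{-2/\alpha}t/48)^{-3\nu}+4\bc r^\alpha.
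\end{equation}
Since $\nu\le1$, Lemma~\ref{l:basic}(a) gives $\sum_{t<T}\lambda(\vartheta_t)\le C_2\Lambda(T)+CTr^{1/3}$.

For $\alpha>3/2$, Theorem~\ref{t:exp}(a) gives $\cE_{t+1}\le(1-c)\cE_t+r^2/8$, so $\cE_t\le e^{-ct}+Cr^2$. The Hessian is positive semidefinite at minimizers, so Lemma~\ref{l:basic}(b) with exponent $2$ gives $\lambda(\vartheta_t)\le C\sqrt{\cE_t}$. Hence $\sum_{t<T}\lambda(\vartheta_t)\le C+CTr$.

These bounds hold throughout the convex set $\{\|\xi\|_\infty\le r\}$. Differentiating along a segment in it gives
\[
\dot\vartheta_{t+1}=(I-\eta\nabla^2L(\vartheta_t))\dot\vartheta_t-\eta\dot\xi_t,\qquad \|I-\eta\nabla^2L(\vartheta_t)\|\le1+\lambda(\vartheta_t).
\]
So $\|\dot\vartheta\|_\infty\le T\exp(\sum_{t<T}\lambda(\vartheta_t))\|\dot\xi\|_\infty$, as required.
\end{proof}

\subsection{Concentration at stable points}

Constants in this subsection and in the proof of Lemma~\ref{l:transfer} are absolute. Put $q=40\log^2n+\log(w/\delta)$. Let $\|\cdot\|_q$ be the Schatten norm, that is, the $\ell_q$ norm of the singular values. It dominates the operator norm and equals the Euclidean norm on column vectors. We use two published results.
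\begin{itemize}
\item The Sudakov--Fernique inequality \cite{V}: if $\|f(x)-f(x')\|\le\|g(x)-g(x')\|$ for all $x,x'$, then the Gaussian width of the range of $f$ is at most that of the range of $g$.
\item Matrix martingale differences $D_j$ satisfy, for $q\ge2$ (\cite{RX} and \cite[(4.5)]{HNTW}),
\begin{equation}\label{eq:rx}
\Big(\E\Big\|\sum_jD_j\Big\|_q^q\Big)^{2/q}\le(q-1)\sum_j\big(\E\|D_j\|_q^q\big)^{2/q}.
\end{equation}
\end{itemize}
Let $F(\theta;z)$ denote either $\nabla\ell(\theta;z)-\nabla L(\theta)$ or $\nabla^2\ell(\theta;z)-\nabla^2L(\theta)$.

\begin{lemm}\label{l:schatten}
We have $\|F(\theta;z)\|_q\le C$. If $s\ge1/n$ and $\|\theta-\theta'\|\le s$, then $\|F(\theta;z)-F(\theta';z)\|_q\le Cs$.
\end{lemm}

\begin{proof}
Only the Hessian case needs proof. Let $\mu_k>0$ be the $k$-th largest singular value of $\nabla^2\ell(\theta;z)$. Take $x,x'$ of norm at most $\mu_k/2$ in the span of the top $k$ singular vectors. Since the Hessian is $1$-Lipschitz,
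\[
\|\nabla\ell(\theta+x;z)-\nabla\ell(\theta+x';z)\|\ge\tfrac12\mu_k\|x-x'\|.
\]
Sudakov--Fernique gives $w\ge\mu_k^2\sqrt k/8$. So $\mu_k^8\le(8w)^4/k^2$, and $\|\nabla^2\ell(\theta;z)\|_8\le C\sqrt w$. The same bound holds for $\nabla^2L$ by averaging. Hence $M=F(\theta;z)-F(\theta';z)$ has $\|M\|\le2s$ and $\|M\|_8\le C\sqrt w$, and
\[
\|M\|_q\le\|M\|^{1-8/q}\|M\|_8^{8/q}\le2s\,(Cn\sqrt w)^{8/q}\le Cs.
\]
The same computation with $s=1$ bounds $F$ itself.
\end{proof}

\begin{lemm}\label{l:mart}
Let $D_1,\dots,D_k$, with $k\le n$, be martingale differences with $\|D_j\|_q\le C$. Suppose $\P(\|D_j\|_q>a)\le\pi$ for all $j$, where $a\ge1/n$. Then $\|\sum_jD_j\|_q\le7a\sqrt{kq}$, except with probability $e^{-q}+Cn^2\pi$.
\end{lemm}

\begin{proof}
Let $\tilde D_j$ be $D_j\mathbf 1\{\|D_j\|_q\le a\}$ minus its conditional mean given the past. Then $\|\tilde D_j\|_q\le2a$ and $\E\|D_j-\tilde D_j\|_q\le C\pi$. By \eqref{eq:rx} and Markov's inequality, $\|\sum_j\tilde D_j\|_q\le2ea\sqrt{kq}$ except with probability $e^{-q}$. Also $\sum_j\|D_j-\tilde D_j\|_q\le a$ except with probability $Cn^2\pi$.
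\end{proof}

Let $S^i$ be $S$ with $z_i$ replaced by an independent copy, and let $S^{ij}$ have $z_j$ replaced as well. Call a function $\vartheta$ of the sample \emph{$(s,\pi)$-stable} if $\P(\|\vartheta(S)-\vartheta(S^i)\|>s)\le\pi$ for all $i$. The next proof is the dyadic argument of \cite{BKZ}, adapted to matrices and, in the spirit of \cite{Kutin}, to rare failures of stability.

\begin{lemm}\label{l:stable}
If $\vartheta$ is $(s,\pi)$-stable and $s\ge1/n$, then except with probability $Cn^6(\pi+e^{-q})$,
\[
\Big\|\frac1n\sum_{i=1}^nF(\vartheta(S);z_i)\Big\|_q\le C\big(\sqrt{q/n}+sq\log n\big).
\]
\end{lemm}

\begin{proof}
Suppose random points $\theta,\theta'$ satisfy $\P(\|\theta-\theta'\|>s)\le\pi$, and let $\mathcal F$ be any $\sigma$-field. By Markov's inequality, $\P(\|\theta-\theta'\|>s\mid\mathcal F)\le1/n$ except with probability $n\pi$. By Lemma~\ref{l:schatten},
\begin{equation}\label{eq:cond}
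\big\|\E[F(\theta;z_i)-F(\theta';z_i)\mid\mathcal F]\big\|_q\le Cs\quad\text{except with probability }n\pi.
\end{equation}
Put $f_i=\E[F(\vartheta(S^i);z_i)\mid S]$. By \eqref{eq:cond}, it suffices to bound the average of the $f_i$. Each $f_i$ has mean zero in $z_i$ when the other samples are fixed.

Split $[n]$ recursively into halves, obtaining a tree of depth $\lceil\log_2n\rceil$. For a node $I\ni i$, let $f_i^I=\E[f_i\mid z_i,(z_l)_{l\notin I}]$. For a non-root node $I$ with sibling $J$, let $X_i^I=f_i^I-f_i^{I\cup J}$. Telescoping gives
\[
\sum_if_i=\sum_if_i^{[n]}+\sum_{I\ne[n]}\sum_{i\in I}X_i^I.
\]
The first sum has independent, centered, bounded terms. Its norm is at most $C\sqrt{nq}$ except with probability $e^{-q}$.

Reveal the $z_j$, $j\in J$, one at a time. This writes $X_i^I$ as a sum of $|J|$ martingale differences, each a conditional expectation of $F(\vartheta(S^i);z_i)-F(\vartheta(S^{ij});z_i)$. By \eqref{eq:cond} and Lemma~\ref{l:mart}, $\|X_i^I\|_q\le Cs\sqrt{|J|q}$ except with probability $e^{-q}+Cn^3\pi$.

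Given $(z_l)_{l\notin I}$, the $X_i^I$ with $i\in I$ are independent and centered. A second use of Lemma~\ref{l:mart} gives $\|\sum_{i\in I}X_i^I\|_q\le Csq\sqrt{|I||J|}$, except with probability $Cn^5(\pi+e^{-q})$. There are fewer than $2n$ nodes, and on each level the numbers $\sqrt{|I||J|}$ sum to at most $n$. Summing over the nodes proves the lemma.
\end{proof}

\subsection{From population to empirical dynamics}

\begin{proof}[Proof of Lemma~\ref{l:transfer}]
Let $r=C_3\sqrt{q/n}$ with $C_3$ large, and let $s=4A/n$. The hypothesis gives
\[
Ar\le\tfrac14,\qquad As\le4(Ar)^2\le\tfrac14,\qquad sq\log n\le\sqrt{q/n}.
\]
So the bound in Lemma~\ref{l:stable} is at most $r/2$.

Put $N_S=\nabla\hat L-\nabla L$. It has norm at most $2$, and both $N_S$ and its derivative $DN_S$ are $2$-Lipschitz. Define a map on trajectories, and its iterates, by
\[
\Phi_S(\vartheta)=\Gamma\big((N_S(\vartheta_t))_{t<T}\big),\qquad \vartheta^{-1}=\vartheta^0=\Gamma(0),\qquad\vartheta^{k+1}=\Phi_S(\vartheta^k).
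\]
By induction on $t$, the only fixed point of $\Phi_S$ is the gradient descent trajectory. Let $\Omega_k$ be the event that $\|N_S\|\le r$ and $\|DN_S\|\le r$ on every segment $[\vartheta_t^{k-1},\vartheta_t^k]$, $t\le T$.

Put $\pi_k=n^{11k}e^{-q}$. We claim that $\vartheta^k$ is $(s,\pi_k)$-stable in $\|\cdot\|_\infty$, and that $\P(\Omega_k^c)\le n^{10}\pi_k$. Stability is trivial for $\vartheta^{-1}$ and $\vartheta^0$. Assume it up to index $k$.

Each fixed convex combination of $\vartheta_t^{k-1}$ and $\vartheta_t^k$ is $(s,2\pi_k)$-stable. All steps have length at most $1$, so each segment has length at most $2n$. Apply Lemma~\ref{l:stable}, with both choices of $F$, at $n^2+1$ equally spaced points of each segment. Passing to the whole segment costs at most $4/n\le r/2$. A union bound gives $\P(\Omega_k^c)\le Cn^9\pi_k\le n^{10}\pi_k$.

Now suppose that $\Omega_k$ holds for both $S$ and $S^i$, and that $\|\vartheta^k(S)-\vartheta^k(S^i)\|_\infty\le s$. Since $\|N_S-N_{S^i}\|\le2/n$ everywhere, Taylor's formula gives
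\[
\|\vartheta^{k+1}(S)-\vartheta^{k+1}(S^i)\|_\infty\le A\,(2/n+rs+s^2)\le s.
\]
The exceptional probability is at most $(1+2n^{10})\pi_k\le\pi_{k+1}$. This proves the claim.

Let $k_0=\lceil\log n\rceil$. The events $\Omega_0,\dots,\Omega_{k_0}$ all hold with probability at least $1-\pi_{k_0+1}\ge1-\delta$. On their intersection, $d_k=\|\vartheta^{k+1}-\vartheta^k\|_\infty$ satisfies $d_0\le Ar$ and $d_k\le Ar\,d_{k-1}$. Hence $d_{k_0}\le4^{-k_0-1}\le r/4$.

On the closed ball of radius $r/2$ around $\vartheta^{k_0}$, we have $\|N_S\|\le2r$ and $\|DN_S\|\le2r$ at every time index. So $\Phi_S$ is $\frac12$-Lipschitz on this ball, and moves its center by at most $r/4$. It therefore has a fixed point in the ball. That point is $(\theta_t)_{t\le T}$, and so $\Delta(\theta_t)\le2r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:safe}]
Take $r\le Cn^{-1/4}$ from Lemma~\ref{l:transfer}, and apply Lemma~\ref{l:amp} with radius $2r$.

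If $\alpha<3/2$, then $\Lambda(T)\le CT^{1-\nu}$. If $\alpha=3/2$, then $\Lambda(T)\le1+\bc^{4/3}\log T$. For small $c$ and $c_1$, both cases give $T\le n^{1/20}$ and $C_2\Lambda(T)\le C_2+\frac1{10}\log n$. Then $Tr^{1/3}=o(1)$, and $A\le n^{1/5}\le1/(4r\log n)$ for large $n$.

If $\alpha>3/2$, then $Tr\le1$, and $A\le CT\le1/(4r\log n)$ for small $c$.

In all cases Lemma~\ref{l:transfer} applies. On its event the trajectory is $\Gamma(\xi)$ with $\|\xi\|_\infty\le2r$, so Lemma~\ref{l:amp} also gives the risk bound.
\end{proof}

\section{Lower Bounds: Proofs for Section~\ref{sec:lower}}
\label{app:lower}

For Theorem~\ref{t:exp}(b), and only there, we use the saddle with
\begin{equation}\label{eq:H}
H(u)=|u|^{\alpha/(\alpha-1)}\ \text{ if }\alpha\in(1,3/2]\cup\{2\},\qquad H(u)=\gamma(\cosh u-1)\ \text{ if }\alpha=1.
\end{equation}
With the default $H(u)=u^2$, all constants in the next two lemmas are absolute.

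\subsection{Regularity, width and gradient domination}

Where $\rho>0$, the ridge satisfies $\rho'=\kappa\rho^{3/\alpha-2}$. With $s=\|x\|/\rho$,
\begin{equation}\label{eq:P}
\rho^3\le P\le2\rho^3,\qquad \partial_vP=\rho^2\rho'\big(6-3\psi_2(s)+s\psi_2'(s)\big)\in\big[3\kappa\rho^{3/\alpha},\,8\kappa\rho^{3/\alpha}\big].
\end{equation}

\begin{lemm}\label{l:valid}
For small enough $c_0$, the loss \eqref{eq:loss} satisfies Assumption~\ref{a:reg}, and $\max(w_n,\sqrt p)\le C_4\sqrt{2^mK}$. With the saddle, the problem lies in $\cP(2,C)$, or in $\cP(\alpha,C)$ under \eqref{eq:H}. With the ridge, it lies in $\cP(\alpha,C_0\kappa^{-\alpha})$.
\end{lemm}

\begin{proof}
\emph{Regularity.} We bound derivatives of orders $1\le j\le3$ in operator norm.
\begin{itemize}
\item Since $\chi_0+\chi_1=1$, each partial derivative of $B$ of order $j$ has norm at most $Cn^{2j}$. So $\|D^jB\|\le Cn^{2j}(2n)^{j/2}$, and $n^{-10}\|D^jB\|\le n^{-2}$.
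\item The $j$-th derivative of $x/\|x\|$ is at most $C\|x\|^{-j}$ in every dimension. The summands in $G$ have disjoint supports away from $0$. So $\|D^jG\|\le C\min(1,\|x\|)^{3-j}$ for $x\ne0$, and $G$ is $C^2$ with Lipschitz Hessian.
\item Near $0$, the saddle is a quadratic form of norm at most $1$. Away from $0$, the preceding bound on $x/\|x\|$ applies.
\item As a function of $(\rho,x)$, $P$ is homogeneous of degree $3$, and does not depend on $x$ when $\|x\|\ge\rho$. Its $j$-th derivative is therefore at most $C\rho^{3-j}$. Also $|\rho^{(i)}|\le C\rho^{1-i/\beta}$. Hence
\[
\|\partial_v^iD_x^jP\|\le C\rho^{3-j-i/\beta}\le C(1+P)\qquad(i+j\le3).
\]
For $i+j\le2$ the middle term vanishes as $\rho\to0$, so $P$ is $C^2$ everywhere. It follows that $\log(1+P)$ has bounded gradient and a bounded, Lipschitz Hessian.
\item The same holds for $h$, since $H$ is $C^2$ and $|H^{(j)}|\le C(1+H)$ away from $0$.
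\end{itemize}
The chain rule now gives Assumption~\ref{a:reg} for small $c_0$. We also take $c_0$ so small that $\eta':=c_0\eta$ satisfies $\eta'\le1/64$ and $\eta'(1+\sup|h''|)\le1$.

\emph{Width.} Clearly $p\le C2^mK$. Width is subadditive, so we treat the parts of $\nabla\ell$ separately. The part containing $DB$ has norm at most $Cn^{-2}$ and lies in the $y$-block, of dimension at most $2n$. It contributes $O(1)$. The remaining parts from $h$ and from the ridge are bounded and do not depend on $z$, so they contribute at most $C\sqrt p$. The term $\langle z,\sin y\rangle$ contributes at most $\sum_j(\frac1n\sum_iz_{ij}^2)^{1/2}\le\sqrt{2(K+m)}$.

What is left is the $(\tilde x,u)$-gradient of a function that is $2\pi$-periodic in $u$, and homogeneous of degree $0$ in $\tilde x$ for $\|\tilde x\|\ge1$. It equals the gradient at a point $(x',u')$ with $\|x'\|\le1$ and $|u'|\le\pi$, with the $x$-block multiplied by some $s\in[0,1]$. The triple $(x',u',s)$ does not depend on $z$, and the gradient is a $C$-Lipschitz function of it. By Sudakov--Fernique, this part contributes at most $C\sqrt p$.

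\emph{Gradient domination.} All terms that depend on $z$ are linear in $z$, and $\E z=0$. So $\cE=c_0h(u)$ for the saddle, and $\cE=c_0(\log(1+P)+h(u))$ for the ridge. In both cases $\cE(0)\le1$. Where $\cE\le1$, the values $1+H$ and $1+P$ are at most $e^{1/c_0}$. There $|\partial_uL|\ge c|H'|$, and $\partial_vL\ge c\kappa P^{1/\alpha}$ by \eqref{eq:P}. Finally, $H\le|H'|^2$ by default, $H\le|H'|^\alpha$ under \eqref{eq:H}, and $\|\nabla L\|\le1$. These inequalities give the stated classes.
\end{proof}

\subsection{The trajectory}

Let $\bar z=(\bar\zeta',\bar\zeta'')$ be the sample mean. From now on $b$ denotes the pattern $b_j=\mathbf 1\{\bar z_j>0\}$. Put $\gamma'=\langle b',\bar\zeta'\rangle$ and $\gamma''=\langle b'',\bar\zeta''\rangle$. Both lie in $[0,1]$.

\begin{lemm}\label{l:traj}
With probability at least $0.9$, we have $\gamma'\ge\gamma/8$ and $\gamma''\ge\sqrt{m/n}/8$. On this event $\tilde x_t=a_t\omega_b$, where $a_0=0$, $a_1=n^{-10}$, and for $t\ge1$
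\begin{equation}\label{eq:a}
a_{t+1}\ge a_t+\eta'\big(f_t+\gamma'\psi_3'(a_t)\big)\ge a_t.
\end{equation}
Here $f_t=\gamma''\psi_2'(a_t)$ for the saddle. For the ridge, $f_t=\rho_t^2\psi_2'(a_t/\rho_t)/(1+P(v_t,\tilde x_t))$, where $\rho_t=\rho(v_t)$ satisfies $(1+\kappa^2t)^{-\nu}\le\rho_t\le1$. The sequence $u_t$ is nondecreasing and lies in $[0,\pi/2]$. With the default $H$, moreover:
\begin{itemize}
\item[(i)] $\Delta(\theta_t)\ge c\gamma\psi_3(a_t)$ for all $t$;
\item[(ii)] if $a_{t_0}\ge1/2$, then $\|\nabla L(\theta_t)\|\ge c\gamma$ and $\cE(\theta_t)\ge c\gamma^2$ for all $t\ge t_0+C$.
\end{itemize}
\end{lemm}

\begin{proof}
\emph{The event.} The variable $X=n\bar\zeta'_1$ is symmetric, with $\E X^2=n/K$ and $\E X^4\le4(n/K)^2$. H\"older's inequality gives $\E|X|\ge\frac12\sqrt{n/K}$. Hence $\E\gamma'=K\E|X|/(2n)\ge\gamma/4$. Changing one sample changes $\gamma'=\sum_j(\bar\zeta'_j)_+$ by at most $2/n$. McDiarmid's inequality gives $\P(\gamma'<\gamma/8)\le e^{-K/128}<0.05$. The same argument applies to $\gamma''$. On the resulting event, $b\ne0$.

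\emph{The $y$-block.} Whenever $DB(y_t)=0$, the update is $y_{t+1,j}=y_{t,j}+\eta'\bar z_j\cos y_{t,j}$. This is the case at $y_0=0$, near which $B=0$. It is also the case when
\[
y_j\in[\eta'/n,\pi/2]\ \text{ for }b_j=1,\qquad y_j\in[-\pi/2,0]\ \text{ for }b_j=0,
\]
because $B=\omega_b$ near this box. The first step enters the box, since $\bar z_j>0$ implies $\bar z_j\ge1/n$, and the update preserves the box. The $x$-gradient vanishes at $\tilde x=0$, so $\tilde x_1=n^{-10}\omega_b$.

\emph{The $x$-block.} Near $a\omega_b$ with $a>0$, the sample average of $G$ is $\gamma'\psi_3(\|x\|)$. The ridge is radial in $x$. The sample average of the saddle is $-\psi_2(\|x\|)$ times a Rayleigh quotient, for which $\omega_b$ is an eigenvector with eigenvalue $\gamma''$. So all $x$-gradients are parallel to $\omega_b$. As $2+\sin u\ge1$, this gives \eqref{eq:a}.

\emph{The ridge coordinate.} We have $\rho_0=1$. By \eqref{eq:P} and convexity of $\rho$,
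\[
\rho_t\ge\rho_{t+1}\ge\rho_t\big(1-8\eta'\kappa^2\rho_t^{1/\nu}\big),\qquad 1/\nu=6/\alpha-3\in[1,3].
\]
So $Y_t=\rho_t^{1/\nu}$ satisfies $Y_{t+1}\ge Y_t(1-\kappa^2Y_t/2)\ge Y_t/(1+\kappa^2Y_t)$. Hence $1/Y_t\le1+\kappa^2t$.

\emph{The output coordinate.} We have $u_{t+1}=M_t(u_t)$, where
\[
M_t(u)=u+\eta'\big(\gamma'\psi_3(a_t)\cos u-h'(u)\big).
\]
On $[0,\pi/2]$, $M_t(u)$ is nondecreasing in both $u$ and $t$, with $M_t(0)\ge0$ and $M_t(\pi/2)\le\pi/2$. By induction, $u_t$ is nondecreasing and stays in $[0,\pi/2]$.

With the default $H$, we have $u/2\le h'(u)\le2u$ on this interval. Since $u_{t+1}\ge u_t$, we get $\cos u_t\ge u_t/2$, and therefore $\cos u_t\ge1/2$. Now (i) follows from $|\partial_u(\hat L-L)(\theta_t)|=c_0\gamma'\psi_3(a_t)\cos u_t$.

For $t\ge t_0$ we have $\gamma'\psi_3(a_t)\cos u_t\ge\gamma/128$. So $u_t$ grows by at least $\eta'\gamma/256$ per step until it exceeds $\gamma/512$. This gives (ii), because $\partial_uL=c_0h'(u)$ and $\cE\ge c_0h(u)$.
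\end{proof}

\subsection{Proofs of the theorems}

For $C\le w\le\sqrt n$, take $m=400$ and $K=\lfloor w^2/(C_4^22^m)\rfloor$. Then $w_n\le w$, $p\le w^2$ and $\gamma\ge cw/\sqrt n$. We work on the event of Lemma~\ref{l:traj}.

\begin{proof}[Proof of Theorem~\ref{t:ridge}]
Use the ridge with $\kappa=(C_0/\bc)^{1/\alpha}$. While $a_t\le\rho_t/2$, we have $f_t\ge\frac23\rho_ta_t$, and so $a_{t+1}\ge a_t\exp(\eta'\rho_t/2)$. Let $T_1$ be the least integer with
\[
\sum_{t=1}^{T_1-1}(1+\kappa^2t)^{-\nu}\ge\frac{20}{\eta'}\log n.
\]
If $a_t\le\rho_t/2$ held for all $t\le T_1$, we would get $a_{T_1}\ge1$, a contradiction. So $a_t>\rho_t/2\ge1/(4T_1)$ for some $t\le T_1$. By monotonicity, $a_t\ge1/(4T_1)$ for all $t\ge T_1$. Lemma~\ref{l:traj}(i) then gives $\Delta(\theta_t)\ge c\gamma/T_1^3$.

If $w=\sqrt n$, then $\gamma'\ge c$, and \eqref{eq:a} gives $a_{t+1}\ge a_t+ca_t^2$ while $a_t\le1/2$. Doubling from level $a$ takes at most $C/a$ steps, so $a_t\ge1/2$ by time $CT_1$. Parts (i) and (ii) give the constant lower bounds.

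It remains to check that $CT_1\le T$. For $\nu<1$, the sum up to $N-1$ is at least $N^{1-\nu}/2$ when $N\ge2$, so $T_1\le(C\log n)^{1/(1-\nu)}$. For $\nu=1$, it is at least $\kappa^{-2}\log(\kappa^2N/2)$, so $T_1\le3\kappa^{-2}n^{20\kappa^2/\eta'}$. In that case $\kappa^2=(C_0/\bc)^{4/3}$ and $\eta'$ is absolute, so $C_1=21C_0^{4/3}/\eta'$ works for large $n$.
\end{proof}

For $\alpha=1$ the infimum of this risk is not attained. If a minimizer is required, the ridge with exponent $1+1/\log n$ has one, lies in $\cP(1,\bc)$, and gives the same bounds.

\begin{proof}[Proof of Theorem~\ref{t:saddle}]
Use the saddle. For $\sqrt n<w<n$, take the problem built for $w=\sqrt n$. For $w\ge n$, take $K=n$ and $m=\lfloor\frac12\log_2w\rfloor$, so that $C_4^22^mK\le C_4^2w^{3/2}\le w^2$. While $a_t\le1/2$, \eqref{eq:a} gives $a_{t+1}\ge(1+2\eta'\gamma'')a_t$. So $a_t\ge1/2$ after $C\sqrt{n/m}\,\log n$ steps. Now apply Lemma~\ref{l:traj}(i) and (ii).
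\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:exp}(b)]
Use the saddle with \eqref{eq:H}. Since $\hat L$ is nonnegative and $1$-smooth, the descent lemma gives $\nabla\hat L(\theta_t)\to0$. As above, $a_t\ge1/2$ eventually. So $u_t$ increases to a limit $u_\infty$ with
\[
H'(u_\infty)\ge h'(u_\infty)\ge\frac\gamma{64}\cos u_\infty .
\]
Either $u_\infty\ge1$ or $H'(u_\infty)\ge\gamma/128$. In both cases \eqref{eq:H} gives $H(u_\infty)\ge c\gamma^\alpha$. Hence $\lim\cE(\theta_t)=c_0h(u_\infty)\ge c\gamma^\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:smooth}]
\emph{Upper bound.} With a Lipschitz third derivative, averaging the Taylor bounds at distance $\pm s$ in Lemma~\ref{l:basic}(a) gives $\cE\ge\lambda s^2/2-s^4/24$. Taking $s^2=6\lambda$ yields $\lambda\le\sqrt\cE$. By \eqref{eq:rate} with $\alpha=1$, Lemma~\ref{l:amp} holds with $A=T\exp(C\sqrt T+CT\sqrt r)$. This is at most $n^{1/5}$ for $T\le c\log^2n$ and $r\le Cn^{-1/4}$, so Lemma~\ref{l:transfer} applies.

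\emph{Lower bound.} Take $w=\sqrt n$. Replace $n^{-10}$ by $n^{-4k}$, replace $\psi_3$ by $\psi_k$, and use the ridge $\log(1+P)$ with
\[
P=(\|x\|^2-\rho^2)^2+\rho^4,\qquad\rho=e^v.
\]
Since $P\ge(\|x\|^4+\rho^4)/3$, every derivative of $P$ of order at most $k$ is bounded by $C(1+P)$. The regularity and width arguments of Lemma~\ref{l:valid} now apply to orders up to $k$. The identity $4P=\langle x,\nabla_xP\rangle+\partial_vP$ gives $P\le C\|\nabla P\|$ where $\cE\le1$. So the problem lies in $\cP(1,C)$.

Let $\tau$ be the first time that $a_t>\rho_t/2$. Before $\tau$ we have $0\le\partial_vP\le8\rho_t^4$, so $\rho_t\le1$ and $\rho_{t+1}^4\ge\rho_t^4(1-\rho_t^4/2)$. Hence $\rho_t^4\ge1/(1+t)$ for $t\le\tau$. Before $\tau$ we also have
\[
f_t=\frac{4a_t(\rho_t^2-a_t^2)}{1+P}\ge\rho_t^2a_t\ge\frac{a_t}{\sqrt{1+t}}.
\]
So $a_t$ is nondecreasing up to time $\tau$, and $\tau\le C\log^2n$. The proof of Lemma~\ref{l:traj}(i) applies at time $\tau$ and gives
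\[
\Delta(\theta_\tau)\ge c\,\psi_k(a_\tau)\ge c(1+\tau)^{-k/4}\ge c(\log n)^{-k/2}.\qedhere
\]
\end{proof}

\end{document}
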